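\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Ehat}{\widehat{\mathcal{E}}}
\newcommand{\Ghat}{\widehat{G}}
\newcommand{\Hhat}{\widehat{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\FD}{FD}
\DeclareMathOperator{\FDR}{FDR}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Pa}{Pa}

\title{A Short Proof of False Positive Error Control\\ in Causal Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

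\maketitle

\begin{abstract}
A learned causal graph can mislead through a spurious edge or through a wrongly directed one. Jahn, Chandrasekaran, Eberhardt and Schulman recently showed that their $m$-conservative PC algorithm controls a false discovery rate that charges for both mistakes. We give a simpler proof of their theorem. The original argument transfers d-connecting paths from an estimated graph to the true graph. Ours stays in the estimated graph and compares vertices in the true causal order: a shortest offending path can have no collider, yet its largest vertex must be one. A single count then bounds the error. The same proof gives a stronger theorem for the same algorithm. The average degree of the true graph replaces its maximum degree, and the $p$-values may depend arbitrarily on the initial estimate of the undirected graph.
\end{abstract}

\section{Introduction}

A causal graph estimated from data is a collection of claims, and its user needs to know what fraction of them may be false. For claims about adjacency, this is a multiple testing problem. \citet{li2009} and \citet{strobl2019} add false discovery rate control to the PC algorithm \citep{spirtes2001}, and \citet{bortolato2026} control errors in the skeleton with e-values. Orientations are harder to treat, because one wrong test can redirect many edges. The framework of \citet{taeb2024} scores adjacencies and orientations together, by asking how many edges must be given up before the estimate entails no false dependence.

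\citet{jahn2026} obtained a finite-sample guarantee for this score. Their $m$-conservative PC algorithm builds on that of \citet{ramsey2006} and needs only a weak form of faithfulness. To our knowledge, theirs is the only proof of this guarantee so far. Its main step, their Lemma~21, shows that under suitable conditions a d-connection in one directed acyclic graph (DAG) persists in a second DAG with a larger skeleton. This takes a lexicographically minimal choice of a path together with its descendant paths, followed by a comparison of colliders, shielded and unshielded non-colliders, and descendant paths across the two graphs. The lemma is applied after two rounds of edge deletion, the first of which disposes of vertices of large estimated degree.

\textbf{Contributions.}
We show that the transfer between graphs is unnecessary. The only separations that matter are those between a vertex and its predecessors in the true causal order. For these, a direct argument about local maxima suffices (Lemma~\ref{lem:peak}), and one round of deletion finishes the proof.

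Let $G^*$ be the DAG of a linear Gaussian model, $H^*$ the support graph of its precision matrix, and $\Hhat$ the estimate of $H^*$ with which the algorithm starts. We assume that:
\begin{enumerate}[label=(\arabic*)]
    \item the model is $m$-connected-collider faithful (Definition~\ref{defn:faithful}); \label{ass:faithful}
    \item the average degree of $G^*$ is at most $\Delta$; \label{ass:degree}
    \item the event $\Omega=\{H^*\subseteq\Hhat\}$ has probability at least $1-p$; \label{ass:screen}
    \item the $p$-value $q$ of each true conditional independence satisfies $\Pr(\{q\le t\}\cap\Omega)\le t$ for all $t\ge0$. \label{ass:valid}
\end{enumerate}

\begin{restatable}{theorem}{mainthm}\label{thm:main}
Under Assumptions~\ref{ass:faithful} to~\ref{ass:valid}, the $m$-conservative PC algorithm at level $\alpha>0$ returns an e-pattern $\Ehat$ with $\E[\FDR(\Ehat,[G^*])]\le(\Delta+1)\alpha+p$.
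\end{restatable}

This contains Theorem~1 of \citet{jahn2026}. There, $\Delta$ bounds the maximum degree, and the $p$-values must be valid independently of whether $\Omega$ occurs. Assumption~\ref{ass:valid} follows from validity conditional on $\Omega$, and also from ordinary unconditional validity.

We quote two earlier results, both of which the original proof also uses: the ordered Markov criterion of \citet{verma1990}, and the correctness of a subroutine that the algorithm takes from \citet{wienobst2021}. They are stated in Appendix~\ref{apx:background}. All other steps are proved in Appendix~\ref{apx:proofs}.

\section{Background}

\subsection{Linear Gaussian models}

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. The model is $\mathbf X=A\mathbf X+\mathbf N$, where $A$ is strictly lower triangular and the $N_i$ are independent centered Gaussians with variances $v_i>0$. The DAG $G^*$ has an edge $i\to j$ when $A_{ji}\ne0$, so the usual order of $[n]$ is a causal order. The algorithm does not use this order. We write $\Pa(j)$ and $d_j$ for the parent set and total degree of $j$, always in $G^*$.

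The graph $H^*$ joins $i$ and $j$ when $\Theta_{ij}\ne0$, where $\Theta=(I-A)^\top\diag(\mathbf v)^{-1}(I-A)$ is the precision matrix. For $i<j$, multiplying out gives
\begin{equation}\label{eq:precision}
    \Theta_{ij}=\sum_{k:\ i\to k\leftarrow j}\frac{A_{ki}A_{kj}}{v_k}-\frac{A_{ji}}{v_j}.
\end{equation}

A \emph{statement} $(\{i,j\},Z)$ stands for $X_i\perp X_j\mid X_Z$. Each pair $i<j$ that is non-adjacent in $G^*$ has a \emph{parent statement} $(\{i,j\},\Pa(j))$. It is true, because $N_j$ is independent of $(X_1,\dots,X_{j-1})$.

\subsection{Graphs and false positive error}

Paths have distinct vertices and may use edges in either direction, unless called directed. A \emph{chord} is an edge between non-consecutive vertices of a path. A \emph{triple} is a path $(a,k,b)$, identified with its reverse. It is \emph{unshielded} if $a,b$ are non-adjacent, and it is a \emph{collider} if $a\to k\leftarrow b$. In the latter case we also call $k$ a collider of any path containing the triple.

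A path in a DAG is \emph{active} given $Z$ if each of its colliders has a descendant in $Z$ (possibly itself) and all its other vertices lie outside $Z$. Two vertices outside $Z$ are \emph{d-separated} given $Z$ if no active path joins them. For an active path $\pi$, let $W(\pi)$ consist of $\pi$ and all directed paths from its colliders to $Z$.

Write $D\preceq G$ if every d-separation of the DAG $G$ holds in the DAG $D$. This is the case whenever $D$ arises from $G$ by deleting edges. Let $\Ad$ count edges. Both $\preceq$ and $\Ad$ depend only on Markov equivalence classes, which we denote by $[G]$.

An \emph{e-pattern} $\cE$ is a partially directed graph together with a set of unshielded triples called \emph{ambiguous}. It \emph{represents} those DAGs that can be obtained by orienting its undirected edges so that each new unshielded collider is an ambiguous triple.

\begin{defn}[\citealp{taeb2024,jahn2026}]
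The number of false discoveries and the false discovery rate of $\cE$ are
\begin{align*}
    \FD(\cE,[G^*])&=\min\{\Ad(G)-\Ad(D) : \cE\text{ represents }G,\ D\preceq G,\ D\preceq G^*\},\\
    \FDR(\cE,[G^*])&=\FD(\cE,[G^*])/\max(\Ad(\cE),1).
\end{align*}
\end{defn}

If $\cE$ represents some DAG, then $\FDR\le1$, since $D$ may be taken to have no edges.

\section{Connected-collider faithfulness}

Call an edge of $G^*$ \emph{cancelled} if it is absent from $H^*$, that is, if the right side of~\eqref{eq:precision} vanishes. In the language of \citet{jahn2026}, the colliders based at this edge are unfaithful. By~\eqref{eq:precision}, the endpoints of a cancelled edge have a common child.

\begin{defn}[\citealp{jahn2026}]\label{defn:faithful}
For $m\ge1$, the model is \emph{$m$-connected-collider faithful} if each subgraph of $G^*$ that consists of cancelled edges and has a unique root has fewer than $m$ edges.
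\end{defn}

\begin{restatable}{prop}{distanceprop}\label{prop:distance}
Under Assumption~\ref{ass:faithful}, the endpoints of every edge of $G^*$ are joined in $H^*$ by a path with at most $m$ edges.
\end{restatable}

This is Proposition~9 of \citet{jahn2026}, who trace the case $m=1$ to \citet{loh2014} and \citet{ng2021}. We keep their idea of a detour through a common child. Taking the detours in causal order lets us construct the connection and bound its length in one pass.

\section{Analysis of the $m$-conservative PC algorithm}

\subsection{Selecting the tests}

For each of the $M=\binom n2$ pairs $\{i,j\}$, the algorithm tests $(\{i,j\},Z)$ for every $Z\subseteq[n]\setminus\{i,j\}$ contained in the ball of radius $m$ in $\Hhat$ around $i$, or in the one around $j$. Every pair is thus tested with $Z=\emptyset$. By Proposition~\ref{prop:distance}, on the event $\Omega$ every parent statement is tested.

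\subsection{Multiple testing}

Let $P_{ij}$ be the largest $p$-value obtained for $\{i,j\}$, and sort these numbers as $P_{(1)}\le\dots\le P_{(M)}$. Following \citet{benjamini2001}, the algorithm sets
\[
    \gamma=\frac{\alpha}{M\sum_{k=1}^M1/k},\qquad K=\max\bigl(\{0\}\cup\{k:P_{(k)}\le\gamma k\}\bigr).
\]
It accepts the set $\cI$ of tested statements whose $p$-values exceed $\gamma K$. The estimated skeleton $S$ consists of the pairs that occur in no accepted statement, which are those with $P_{ij}\le\gamma K$. Maximality of $K$ gives $\Ad(S)=K$.

Call a non-adjacent pair of $G^*$ \emph{missed} if its parent statement is not in $\cI$. In particular, every edge of $S$ is an adjacency of $G^*$ or a missed pair.

\begin{restatable}{prop}{testingprop}\label{prop:testing}
Under Assumptions~\ref{ass:faithful} and~\ref{ass:valid}, every pair $\{i,j\}$ satisfies
\[
    \E\left[\frac{\one_\Omega\,\one\{\{i,j\}\text{ is missed}\}}{\max(K,1)}\right]\le\frac{\alpha}{M}.
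\]
\end{restatable}

This kind of bound is standard; compare \citet[Lemma~3.2]{blanchard2008}. We prove it with the Benjamini--Yekutieli calibrator of \citet{xu2022}; see also \citet{wang2022}. It bounds the ratio by a fixed function of one $p$-value, so there is no need to condition on $\Omega$.

\subsection{The orientation step}\label{sec:orientation}

An \emph{assignment} declares each unshielded triple of $S$ a collider or a non-collider. The subroutine \textsc{RealizeAssignment} takes an assignment $f$ and returns either a DAG with skeleton $S$ that agrees with $f$, or a set $R$ of triples such that no DAG with skeleton $S$ agrees with $f$ on all of $R$. We recall and verify this subroutine in Appendix~\ref{apx:proofs}. The output $\Ehat$ is produced by the following procedure, \textsc{OrientEPattern}.

\begin{enumerate}
    \item Label an unshielded triple $(i,k,j)$ a collider if $k$ lies in none of the sets $Z$ with $(\{i,j\},Z)\in\cI$, a non-collider if it lies in all of them, and ambiguous otherwise.
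    \item While there is an unexamined assignment that matches the labels of the unambiguous triples, run \textsc{RealizeAssignment} on it.
    \begin{enumerate}
        \item If the result is a set $R$, make all triples in $R$ ambiguous.
        \item If the result is a DAG, consider each $(\{i,j\},Z)\in\cI$ and each path $\pi$ between $i$ and $j$ that is active given $Z$ in this DAG. Make every unshielded triple of $S$ with both edges in $W(\pi)$ ambiguous.
    \end{enumerate}
    \item Orient the triples still labeled colliders. Then exhaust the applications of Meek's rules that involve no ambiguous triple.
\end{enumerate}

The pseudocode of \citet{jahn2026} queues the checks in step~2(b). The schedule is immaterial here: we use only that, at termination, step~2 has been carried out for every assignment matching the final labels.

As in the original proof, we resolve the ambiguous triples according to the true causal order. Call a triple $(a,k,b)$ a \emph{peak} if $k>\max(a,b)$. Say that a triple in a DAG on $[n]$ \emph{follows the order} if it is a collider exactly when it is a peak. The next lemma is our main tool. It concerns a single DAG, whose skeleton need not be contained in that of $G^*$.

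\begin{restatable}{lemma}{peaklemma}\label{lem:peak}
Let $D$ be a DAG on $[n]$, let $j\in[n]$, and split $[j-1]$ into disjoint sets $Y$ and $Z$, with $j$ adjacent to no vertex of $Y$. Suppose that for every path $\pi$ from $j$ to $Y$ that is active given $Z$, all unshielded triples of $D$ with both edges in $W(\pi)$ follow the order. Then there is no such path.
\end{restatable}

The reason is that a sequence with no peak keeps rising once it has started to rise. From a collider of a shortest active path, it would rise all the way into $Z$. Both neighbors of the collider would then lie in $Y$, which a shortest path visits only once. If there is no collider, the path itself rises from $j$ and can never come down to $Y$.

The lemma yields a bound that holds for arbitrary test outcomes.

\begin{restatable}{prop}{orientationprop}\label{prop:orientation}
For any set $\cI$ of accepted statements, $\Ehat$ represents at least one DAG, and
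\[
    \FD(\Ehat,[G^*])\le\sum_{\{i,j\}\text{ missed}}\bigl(1+\min(d_i,d_j)\bigr).
\]
\end{restatable}

Theorem~\ref{thm:main} follows by applying Proposition~\ref{prop:testing} to each term of this sum.

\section{Discussion}

The proof is short because it asks only about parent statements. Lemma~21 and Proposition~11 of \citet{jahn2026} concern arbitrary conditioning sets. We neither use nor reprove them, and the error guarantee does not require that generality.

The two weakened assumptions have practical consequences. The undirected graph may be learned from the same sample as the $p$-values, with no conditional validity to check. Also, a few hubs no longer spoil the bound: if the skeleton of $G^*$ is a star, the guarantee is at most $3\alpha+p$, where the maximum degree gives $n\alpha+p$. Since the algorithm is unchanged, its running time and the number of ambiguities it reports are unaffected. The guarantee still concerns the best DAG represented by the output.

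\appendix

\section{Additional background}\label{apx:background}

\textbf{The ordered Markov criterion.}
We use the classical theorem on causal input lists, applied to the d-separation relation of a DAG. See also the proof of Lemma~5.2 in \citet{kocka2001}.

\begin{theorem}[\citealp{verma1990}]\label{thm:ordered}
Let $D$ be a DAG on $[n]$. If every $j$ is d-separated in $D$ from all vertices of $[j-1]\setminus\Pa(j)$ given $\Pa(j)$, then $D\preceq G^*$.
\end{theorem}

\textbf{Completing a partial orientation.}
With a dash denoting an undirected edge, the rules of \citet{meek1995} are:
\begin{enumerate}[label=R\arabic*.]
    \item If $a\to b-c$ and $a,c$ are non-adjacent, orient $b\to c$.
    \item If $a\to b\to c$ and $a-c$, orient $a\to c$.
    \item If $b\to c\leftarrow d$ is unshielded and $a-b$, $a-c$, $a-d$, orient $a\to c$.
    \item If $d\to c\to b$ is unshielded and $a-b$, $a-c$, $a-d$, orient $a\to b$.
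\end{enumerate}
They are \emph{sound}: the opposite orientation would force a directed cycle, or a collider at an unshielded triple of the configuration that still has an undirected edge. That triple is $(a,b,c)$ in R1 and $(b,a,d)$ in R3 and R4.

A \emph{bucket} of a partially directed graph is the subgraph induced by a connected component of its undirected edges.

\begin{theorem}[\citealp{wienobst2021}]\label{thm:extension}
Let $Q$ be a partially directed graph with no directed cycle, to which none of R1--R4 applies. Suppose that the skeleton of each bucket has no induced cycle of length at least four. Then the extension algorithm of \citet{wienobst2021}, run on each bucket, orients the undirected edges of $Q$ without creating a directed cycle or a new unshielded collider.
\end{theorem}

\section{Algorithms and proofs}\label{apx:proofs}

We take the three stages of the algorithm in turn.

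\distanceprop*

\begin{proof}
Given an edge $i\to j$, start with the edge set $F=\{i\to j\}$. While $F$ contains a cancelled edge, choose one, $x\to y$, with $y$ smallest, and replace it by $x\to z$ and $y\to z$ for a common child $z$. Each step keeps $i$ and $j$ connected in $F$ and increases $|F|$ by at most one. Since $z>y$, the heads of the replaced edges never decrease, and a replaced edge never returns.

Each replaced edge after the first starts at an endpoint of an earlier one. The replaced edges, if any, therefore form a subgraph with unique root $i$, and so there are at most $m-1$ steps. The final set $F$ has at most $m$ edges, all present in $H^*$.
\end{proof}

\testingprop*

\begin{proof}
We may assume that the pair is non-adjacent in $G^*$. Let $q$ be the $p$-value of its parent statement on $\Omega$, and let $q=\infty$ outside $\Omega$. Then $\Pr(q\le t)\le t$. On $\Omega$ this statement is tested, so the pair is missed only if $q\le\gamma K$. Hence the ratio is at most $\varphi(q)$, where
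\[
    \varphi(x)=\max_{1\le k\le M}\frac{\one\{x\le\gamma k\}}{k}.
\]
The function $\varphi$ is non-increasing, equals $1/k$ on $(\gamma(k-1),\gamma k]$, and vanishes beyond $\gamma M$. As $q$ stochastically dominates a uniform variable on $[0,1]$,
\[
    \E[\varphi(q)]\le\int_0^1\varphi(x)\,dx\le\gamma\sum_{k=1}^M\frac1k=\frac\alpha M.\qedhere
\]
\end{proof}

We next recall \textsc{RealizeAssignment} (Algorithm~6 of \citealp{jahn2026}). Given $f$, it orients the colliders of $f$ and then applies Meek's rules. With each demanded orientation $e$ it records a set $T_e$ of triples. At the start, $T_e$ consists of one or more colliders of $f$ that demand $e$. If $e$ is demanded by Meek's rules, $T_e$ consists of the unshielded triples of the configurations that demand it, together with the recorded sets of their directed edges. There are four ways to finish.
\begin{enumerate}[label=(\roman*)]
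    \item Some demanded orientations oppose each other or form a directed cycle. Return the union of their recorded sets.
    \item Two demanded orientations make a collider out of a non-collider of $f$. Return that triple and the two recorded sets.
    \item The rules terminate in a graph $Q$ with a bucket whose skeleton has an induced cycle of length at least four. Return the triples along that cycle.
    \item Otherwise, return the extension of $Q$ given by Theorem~\ref{thm:extension}.
\end{enumerate}
The following check that it meets its specification follows Lemma~23 of \citet{jahn2026}. We include a proof of the fact about buckets that they quote from \citet{wienobst2021}.

\begin{lemma}\label{lem:realize}
If \textsc{RealizeAssignment} returns a graph, it is a DAG with skeleton $S$ that agrees with $f$. If it returns a set $R$, no DAG with skeleton $S$ agrees with $f$ on all of $R$.
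\end{lemma}

\begin{proof}
Once the colliders of $f$ are oriented, an unshielded triple with an undirected edge is a non-collider of $f$. By soundness and induction, every DAG with skeleton $S$ that agrees with $f$ on $T_e$ contains $e$. This settles (i) and (ii). In the other cases, $Q$ has no directed cycle and its unshielded colliders are those of $f$, so Theorem~\ref{thm:extension} settles (iv).

Every acyclic orientation of a cycle has a collider. For (iii), it thus suffices to show that no bucket contains an unshielded collider $a\to c\leftarrow b$. If $c-d$, then $d$ is adjacent to $a$ and $b$ by R1, is a parent of neither by R2, is a child of one by R3, and so is a child of both by R1. Repeating this, every vertex in the bucket of $c$ is a common child of $a$ and $b$. Hence this bucket does not contain $a$.
\end{proof}

We now prove the main lemma. Its two path operations, taking a chord and moving a collider toward $Z$, are familiar from work on Markov equivalence \citep{kocka2001} and are also used by \citet{jahn2026}. See \citet{derumigny2025} for a study of chords in minimal active paths.

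\peaklemma*

\begin{proof}
Suppose that $\pi$ is a shortest active path from $j$ to $Y$. Only its last vertex lies in $Y$, since otherwise we could stop earlier.

\emph{The path has no chord $u\to w$ with $u\notin Z$.} Otherwise, replace the segment between $u$ and $w$ by this chord. The shorter path can be blocked only at $w$, and only if $w$ has newly become a collider. In that case, the old segment leaves $w$ along an outgoing edge. By acyclicity it is not directed all the way to $u$, so it leads from $w$ along a directed path to a collider of $\pi$. Thus $w$ has a descendant in $Z$ and the shorter path is active, a contradiction.

\emph{The path has no collider.} Suppose that it contains $a\to k\leftarrow b$. Then $a,b\notin Z$, so no chord starts at $a$ or $b$. In particular, $a$ and $b$ are non-adjacent, and $k$ is their only common child on $\pi$. Among all directed paths from a common child of $a$ and $b$ to $Z$, choose a shortest one, $x_0\to\dots\to x_t$. Replacing $k$ by $x_0$ gives an active path $\pi'$, and $W(\pi')$ contains this directed path. The unshielded collider $(a,x_0,b)$ is therefore a peak.

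If $t\ge1$, then $x_1$ is not a common child of $a$ and $b$; say it is not a child of $a$. By minimality and acyclicity, all triples along $a\to x_0\to\dots\to x_t$ are unshielded. They are non-colliders, so none is a peak. Thus, for any $t\ge0$,
\[
    \max(a,b)<x_0<\dots<x_t<j.
\]
This puts both $a$ and $b$ in $Y$, a contradiction.

Having no collider, $\pi$ avoids $Z$, and so has no chords at all. It has an interior vertex, because $j$ has no neighbor in $Y$. Its interior vertices lie outside $Y\cup Z\cup\{j\}=[j]$, so its largest vertex is interior. This vertex is the middle of an unshielded peak and must be a collider, a contradiction.
\end{proof}

The choice of assignment in the next proof, and the device of isolating vertices, come from \citet{jahn2026}.

\orientationprop*

\begin{proof}
Let $f$ match the final labels of the unambiguous triples, and let it declare an ambiguous triple a collider exactly when it is a peak. The algorithm examined $f$. Had it obtained a set $R$, all of $R$ would be ambiguous by step~2(a). Orienting every edge of $S$ toward its larger endpoint would then give a DAG that agrees with $f$ on $R$, contrary to Lemma~\ref{lem:realize}. So it obtained a DAG $\Ghat$ that agrees with $f$. By soundness of Meek's rules, $\Ehat$ represents $\Ghat$.

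From each missed pair, choose an endpoint of least degree in $G^*$. Let $U$ be the set of chosen vertices, and obtain $D$ from $\Ghat$ by deleting all edges that meet $U$. A deleted edge is a missed pair or an adjacency of $G^*$ that meets $U$. Hence
\[
    \Ad(\Ghat)-\Ad(D)\le\sum_{\{i,j\}\text{ missed}}\bigl(1+\min(d_i,d_j)\bigr).
\]
As $D\preceq\Ghat$, it remains to show that $D\preceq G^*$.

Fix $j$, and put $Z=\Pa(j)$ and $Y=[j-1]\setminus Z$. Let $\pi$ be any path in $D$ from $j$ to some $i\in Y$ that is active given $Z$. Neither endpoint lies in $U$, so $\{i,j\}$ is not missed and $(\{i,j\},Z)\in\cI$. In particular, $\pi$ is not a single edge. The path is also active in $\Ghat$, where $W(\pi)$ can only be larger. Unshielded triples of $D$ avoid $U$, so they are unshielded in $\Ghat$. By step~2(b), those with both edges in $W(\pi)$ are ambiguous, and so follow the order.

Lemma~\ref{lem:peak} now shows that $j$ is d-separated from $Y$ given $Z$ in $D$. This holds for every $j$, and Theorem~\ref{thm:ordered} gives $D\preceq G^*$.
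\end{proof}

\mainthm*

\begin{proof}
The false discovery rate is at most $1$, so the complement of $\Omega$ contributes at most $p$ to its expectation. Since $\Ad(\Ehat)=K$, Propositions~\ref{prop:orientation} and~\ref{prop:testing} give
\[
    \E[\FDR(\Ehat,[G^*])]
    \le p+\frac{\alpha}{M}\sum_{i<j}\Bigl(1+\frac{d_i+d_j}{2}\Bigr)
    =p+\alpha\Bigl(1+\frac1n\sum_{i=1}^n d_i\Bigr)
    \le p+(\Delta+1)\alpha.\qedhere
\]
\end{proof}

\end{document}
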